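\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}

\title[Switching bounds with intermediate constraints]{Switching bounds for sparse optimal control problems with intermediate constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article asks how often a sparse optimal control has to switch in the presence of intermediate constraints. The plant is linear, time-invariant and $d$-dimensional, and the action set is a fixed polytope containing the origin. At each of $\nu$ instants at most $m$ modes of the plant are constrained, and $\kappa=\min\{\nu,d/m\}$. For a real spectrum we show that $O(m\nu(1+\log\kappa))$ switchings suffice, where the classical estimates give $O(d\nu)$. A complex spectrum adds a term proportional to the horizon. We then construct stable single-input problems with real spectrum whose unique optimal control switches at least $(1-o(1))\,m\nu\ln\kappa/\ln\ln\kappa$ times as $\kappa\to\infty$. In particular, Feldbaum's linear bound fails for $d$ first order units that have one deadline each. The worst case for such units is $d\log d$, up to a factor $O(\log\log d)$.
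\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

In this article we count the switchings of sparse controls under intermediate constraints. The setting is that of Kumar, Srikant, Chatterjee and Nagahara \cite{KSCN20}, specialized to linear plants. One minimizes the time for which the actuator is on, and at instants $t_1<\dots<t_\nu$ one constrains the state and the activation time spent so far. The maximum principle of \cite{KSCN20} shows that the adjoint may jump at every $t_k$, in a direction determined by the constraint imposed there. Our question is how many switchings such a jump can cost. The answer tells us how often the actuator must be started, and how many unknowns are needed to describe the control by its switching times.

For two-point problems the subject is classical. By Feldbaum's theorem \cite{Fel53}, a time optimal control of a controllable single-input plant with $d$ real eigenvalues switches at most $d-1$ times. H\'ajek \cite{Haj77} counted the zeros of the switching function for complex eigenvalues; see \cite{DOM26} for recent work on long horizons. For sparse control, Nagahara, Quevedo and Ne\v si\'c \cite[Proposition 9]{NQN16} give the bound $2d(1+\omega T/\pi)$ for a controllable and nonsingular single-input plant. Here $T$ is the horizon and $\omega$ is the largest imaginary part of an eigenvalue. This is also the bound recorded in the recent survey \cite{BJA26}. For opinion dynamics with a terminal objective, Eshghi et al.\ \cite{EPS17} bound the switchings of a channel by the number of modes that it excites.

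With intermediate constraints, the two-point estimates can be applied on each interval $[t_{k-1},t_k]$. For a real spectrum this gives $O(d\nu)$ switchings. The zero counts of spline theory \cite{Mel74,BS76} charge each knot its multiplicity. They do better when the switching function is smooth across $t_k$, but they again charge $d$ when it is discontinuous. We know of no earlier improvement on $O(d\nu)$ in that case.

A concrete instance is an ensemble of first order units driven by one broadcast signal,
\begin{equation}
\label{e:ensemble}
\dot x_i(t)=\lambda_i x_i(t)+u(t),\qquad i=1,\dots,d,\qquad u(t)\in[-1,1],
\end{equation}
with distinct rates $\lambda_i<0$. One may think of thermal loads on a common supply. Suppose that each unit must attain a prescribed level at its deadline. If the deadlines coincide, the sparsest control switches at most $2d$ times. If they differ, there are still only $d$ scalar constraints, and one might expect $O(d)$ switchings again. The estimate above allows order $d^2$. We shall see that neither order is correct.

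The article makes two contributions. The first is an upper bound in which a constraint is charged for the modes that it involves, while the dimension of the plant enters through a logarithm (Theorem \ref{t:upper}). For a real spectrum and a fixed polytope of actions, $\nu$ constraints on $m$ modes each can be met, if they can be met at all, with $O(m\nu(1+\log\kappa))$ switchings, where $\kappa=\min\{\nu,d/m\}$. No sparsity is lost in doing so. Free intermediate times and constraints on the activation time are permitted, and neither controllability nor normality is assumed. The proof applies Rolle's theorem along a binary subdivision of the constrained instants.

The second contribution shows that the logarithm is almost entirely necessary (Theorem \ref{t:lower}). We construct problems for \eqref{e:ensemble} whose unique optimal control changes sign at least $(1-o(1))\,m\nu\ln\kappa/\ln\ln\kappa$ times. Thus the number of switchings can exceed the number of scalar constraints by an arbitrarily large factor. The construction repeats a switching function several times, cancels the accumulated sum, and splits the repeated eigenvalues so that the remainder oscillates afresh. Our two bounds differ by a factor of order $\log\log\kappa$, and we have not closed this gap.

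\section{Problem Formulation}
\label{s:problem}

Consider the plant
\begin{equation}
\label{e:plant}
\dot x(t)=Ax(t)+Bu(t),\qquad u(t)\in\U\qquad\text{for a.e. } t\in[t_0,t_\nu],
\end{equation}
where $x(t)\in\R^d$, the matrices $A$ and $B$ are real and constant, and $\U\subset\R^r$ is a convex polytope containing the origin. We assume that the origin is not a vertex of $\U$; Remark \ref{r:vertex} covers the other case. Let
\[
V=\{u_1,\dots,u_v\}
\]
consist of the vertices of $\U$ together with the origin. For $\U=[-1,1]$ we have $v=3$.

Put $\ind(u)=1$ for $u\ne0$ and $\ind(0)=0$. As in \cite{KSCN20}, the activation time is recorded by the additional state
\begin{equation}
\label{e:sparse}
x^0(t)=\int_{t_0}^t\ind(u(s))\,\dd s ,
\end{equation}
so that $x^0(t_\nu)$ is the $L_0$ norm of the control. Given real matrices $C_1,\dots,C_\nu$ with $d$ columns and instants $t_0<t_1<\dots<t_\nu$, the vector of intermediate points is
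\[
\gamma=\Bigl(\bigl(t_0,x(t_0)\bigr),\ \bigl(t_k,\,x^0(t_k),\,C_kx(t_k)\bigr)_{k=1}^{\nu}\Bigr).
\]
The problem that we study is
\begin{equation}
\label{e:OCP}\tag{OCP}
\begin{aligned}
&\text{minimize} && x^0(t_\nu)+\ell(\gamma)\\
&\text{subject to} && \eqref{e:plant},\ \eqref{e:sparse},\quad \gamma\in\Gamma,\quad u\text{ Lebesgue measurable},
\end{aligned}
\end{equation}
where the set $\Gamma$ and the real function $\ell$ are arbitrary.

\begin{remark}
The set $\Gamma$ can express equality and inequality constraints, fixed or free instants, and the two-sided bounds on $x^0(t_k)$ considered in \cite{KSCN20}. The matrix $C_k$ records which part of $x(t_k)$ enters the constraints and the cost. The choice $C_k=I$ is permitted.
\end{remark}

\begin{definition}[Order of a constraint]
The \emph{order} of $C_k$ is the degree of the monic real polynomial $\chi_k$ of least degree such that $C_k\chi_k(A)=0$.
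\end{definition}

The polynomials $\chi$ with $C_k\chi(A)=0$ form an ideal, so $\chi_k$ divides the characteristic polynomial of $A$. If $A$ is diagonalizable, the order is the number of distinct eigenvalues that are observable through $C_k$. This is what we mean by the number of constrained modes. A constraint on $m$ units of \eqref{e:ensemble} has order $m$.

\begin{definition}[Bang-off-bang control]
A control is \emph{bang-off-bang with at most $N$ switchings} if it agrees a.e.\ with a $V$-valued step function having at most $N$ discontinuities.
\end{definition}

For integers $d\ge m\ge1$ and $\nu\ge1$ we write
\begin{equation}
\label{e:kappa}
\kappa=\min\{\nu,\,d/m\},\qquad h=\lceil\log_2\kappa\rceil .
\end{equation}
Our main results are the following two theorems.

\begin{theorem}[Upper bound]
\label{t:upper}
Suppose that every $C_k$ has order at most $m$, and that the eigenvalues of $A$ lie in the strip $|\operatorname{Im}z|\le\omega$. Fix $x(t_0)$ and $t_0<\dots<t_\nu$, and let $T=t_\nu-t_0$. For every measurable control with values in $\U$ there is a bang-off-bang control that produces the same vector $\gamma$ and has at most
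\begin{equation}
\label{e:N}
\frac{v^2}{2}\Bigl((h+3)\,m\nu+5d\,\lfloor\omega T/\pi\rfloor\Bigr)
\end{equation}
switchings. In particular, if \eqref{e:OCP} has a minimizer, then it has a bang-off-bang minimizer that obeys this bound.
\end{theorem}

\begin{theorem}[Lower bound]
\label{t:lower}
Let $d\ge m\ge1$ and $\nu\ge1$. Consider the instances of \eqref{e:OCP} in which the plant is \eqref{e:ensemble} with distinct negative rates, the instants are fixed, $x(t_0)=0$, $\ell=0$, and the remaining constraints prescribe $m$ coordinates of $x(t_k)$ for each $k=1,\dots,\nu$.
\begin{enumerate}
\item[(a)] Some such instance has a unique optimal control, which is bang-off-bang and changes sign at least $m\nu-1$ times.
\item[(b)] For every $\varepsilon>0$ there is $\kappa_0$, depending only on $\varepsilon$, such that for $\kappa\ge\kappa_0$ the number $m\nu-1$ in \textup{(a)} can be replaced by
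\[
(1-\varepsilon)\,m\nu\,\frac{\ln\kappa}{\ln\ln\kappa}.
\]
\item[(c)] If $m\nu\le d$, the instances in \textup{(a)} and \textup{(b)} can be chosen so that no coordinate is prescribed at more than one of $t_1,\dots,t_\nu$.
\end{enumerate}
\end{theorem}

\begin{remark}
Uniqueness is understood up to null sets. When minimizers are not unique, no bound can hold for all of them: the scalar integrator has sparsest controls with arbitrarily many pulses.
\end{remark}

Let us examine some special cases for a real spectrum and $\U=[-1,1]$. If $\nu=1$, or if $m$ is comparable to $d$, then $\kappa$ is bounded and the two theorems agree up to a constant factor. The first case recovers the order of Feldbaum's bound. The second shows that the classical estimate $O(d\nu)$ is sharp for constraints on the whole state. At the other extreme, let $m=1$ and $\nu\ge d$. In the worst case each constraint then costs between $(1-o(1))\ln d/\ln\ln d$ and $O(\log d)$ switchings on average.

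\section{Proofs of the main results}
\label{s:proofs}

Both proofs concern exponential sums whose coefficients change, a few at a time, at the instants $t_k$. We bound the zeros of such sums in \S\ref{ss:zeros} and deduce Theorem \ref{t:upper} in \S\ref{ss:upper}. In \S\ref{ss:lists} we construct sums with many sign changes, and in \S\ref{ss:lower} we realize them as switching functions of optimal controls.

\subsection{Zeros of switching functions}
\label{ss:zeros}

Write $D=\dd/\dd t$, and let $Z(f;I)$ be the number of distinct zeros of $f$ in $I$. We begin with a classical form of Rolle's theorem.

\begin{lemma}
\label{l:rolle}
Let $I$ be a bounded open interval with $\omega|I|<\pi$, and let $p$ be a monic real polynomial whose roots satisfy $|\operatorname{Im}z|\le\omega$. Then every smooth real function $f$ satisfies
\[
Z(f;I)\le Z(p(D)f;I)+\deg p .
\]
\end{lemma}

\begin{proof}
It suffices to treat the irreducible real factors of $p$. We have
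\[
(D-a)f=e^{at}(e^{-at}f)',\qquad
\bigl((D-a)^2+b^2\bigr)f=\frac{e^{at}}{g}\Bigl(g^2\Bigl(\frac{e^{-at}f}{g}\Bigr)'\Bigr)',
\]
where $g(t)=\cos b(t-\bar t)$ and $\bar t$ is the midpoint of $I$. For $|b|\le\omega$ the function $g$ is positive on $I$. Each differentiation loses at most one zero.
\end{proof}

Applying this lemma separately on every interval $(t_{k-1},t_k)$ costs up to $d$ zeros per interval. The saving comes from the following observation. Once we have differentiated away the modes that jump at a group of consecutive instants, the resulting function is analytic across all those instants, and the other modes need to be removed only once for the whole group.

\begin{lemma}
\label{l:zeros}
Let $t_0<\dots<t_\nu$ and $w=\lfloor\omega(t_\nu-t_0)/\pi\rfloor$. Let $p_1,\dots,p_\nu$ be monic real polynomials of degree at most $m$. Suppose that their least common multiple $p$ has degree at most $d$, and that its roots satisfy $|\operatorname{Im}z|\le\omega$. Let $f_k:\R\to\R$ solve $p_k(D)f_k=0$, and let $\beta_1,\dots,\beta_\nu,c,\mu$ be real numbers with $c\,\mu\,p(\mu)\neq0$. Then
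\[
\psi(t)=ce^{\mu t}+\sum_{k:\,t_k>t}\bigl(\beta_k+f_k(t)\bigr)
\]
has at most $(h+3)m\nu+5dw$ zeros in $\bigcup_{k=1}^\nu(t_{k-1},t_k)$, where $h$ is given by \eqref{e:kappa}.
\end{lemma}

\begin{proof}
Note that $\deg p\le\min\{d,m\nu\}=m\kappa$. Divide $[t_0,t_\nu]$ into $w+1$ equal parts. Lemma \ref{l:rolle} applies on every open subinterval of a part. Adjoin to the instants those division points that are not yet among them, and assign to each new instant the data $p_k=1$, $f_k=0$, $\beta_k=0$. After relabeling we have instants $t_0<\dots<t_n$ with $n\le\nu+w$, and $\psi$ is unchanged. On $(t_{k-1},t_k)$ the derivative $\psi'$ agrees with the analytic function
\[
\phi_k(t)=c\mu e^{\mu t}+\sum_{j\ge k}f_j'(t).
\]

Call $R=\{i,i+1,\dots,j\}$ a \emph{run} if $I_R=(t_{i-1},t_j)$ lies in one of the $w+1$ parts. Let $P_R$ be the monic least common multiple of the polynomials $p_k$, $k\in R$. Since $p_k(D)$ annihilates $\phi_k-\phi_{k+1}=f_k'$, the function
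\[
\Phi_R=P_R(D)\phi_k
\]
does not depend on $k\in R$. Define
\[
y(R)=Z(\Phi_R;I_R)+\deg P_R .
\]
The function $(p/P_R)(D)\Phi_R=c\mu p(\mu)e^{\mu t}$ has no zeros. Hence Lemma \ref{l:rolle} gives
\begin{equation}
\label{e:ends}
y(R)\le\deg p\le m\kappa,\qquad Z\bigl(\phi_k;(t_{k-1},t_k)\bigr)\le y(\{k\}).
\end{equation}

Suppose that $R$ is the disjoint union of two runs $R'$ and $R''$. We have $(P_R/P_{R'})(D)\Phi_{R'}=\Phi_R$, so Lemma \ref{l:rolle} yields $y(R')\le Z(\Phi_R;I_{R'})+\deg P_R$. The same holds for $R''$. The intervals $I_{R'}$ and $I_{R''}$ are disjoint subsets of $I_R$, and therefore
\begin{equation}
\label{e:split}
y(R')+y(R'')\le y(R)+\deg P_R\le y(R)+m|R| .
\end{equation}
A run with $|R|\le2^h$ is reduced to singletons by at most $h$ rounds of halving. By \eqref{e:split}, each round raises the sum of the values of $y$ by at most $m|R|$. Together with \eqref{e:ends} this gives
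\[
\sum_{k\in R}Z\bigl(\phi_k;(t_{k-1},t_k)\bigr)\le m\kappa+mh|R| .
\]

The set $\{1,\dots,n\}$ can be partitioned into at most $2^{-h}n+w+1$ runs of size at most $2^h$. Since $\kappa\le2^h$, the derivative $\psi'$ has at most $m(h+1)n+(w+1)m\kappa$ zeros in the $n$ open intervals. Passing from $\psi'$ to $\psi$ adds at most $n$ zeros, and the adjoined points add at most $w$. The total is at most
\[
\bigl[m(h+1)\nu+m\kappa+\nu\bigr]+\bigl[m(h+1)+m\kappa+2\bigr]w .
\]
The first bracket is at most $(h+3)m\nu$. The second is at most $5d$, because $h+1\le2^h\le2\kappa$ and $m\kappa\le d$.
\end{proof}

\subsection{Proof of the upper bound}
\label{ss:upper}

A switching function of \eqref{e:OCP} may vanish on an interval. We avoid this by a penalization that supplies the term $ce^{\mu t}$ of Lemma \ref{l:zeros}.

Let $\Theta$ be the set of measurable maps $\theta=(\theta_1,\dots,\theta_v)$ from $[t_0,t_\nu]$ to the probability simplex of $\R^v$. It is convex and weakly compact in $L_2$. Define the linear map
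\[
\Lambda\theta=\biggl(\int_{t_0}^{t_k}\sum_{i=1}^v\theta_i(t)\ind(u_i)\,\dd t,\ \int_{t_0}^{t_k}\sum_{i=1}^v\theta_i(t)\,C_ke^{A(t_k-t)}Bu_i\,\dd t\biggr)_{k=1}^{\nu}.
\]
Let $u$ be the given control, and fix a triangulation of $\U$ that uses only its vertices. Where $u(t)\ne0$, let $\bar\theta(t)$ consist of the barycentric coordinates of $u(t)$. Where $u(t)=0$, let $\bar\theta(t)$ put all its mass on the origin. Then $\bar\theta\in\Theta$, and since no vertex is zero,
\begin{equation}
\label{e:represent}
\sum_i\bar\theta_i(t)u_i=u(t),\qquad\sum_i\bar\theta_i(t)\ind(u_i)=\ind(u(t)).
\end{equation}
We identify a $V$-valued control with the corresponding vertex-valued element of $\Theta$. By the variation of constants formula, it suffices to find a bang-off-bang $\theta$ that obeys \eqref{e:N} and satisfies $\Lambda\theta=\Lambda\bar\theta$.

Choose a real $\mu\ne0$ such that $-\mu$ is not an eigenvalue of $A$. For $\varepsilon>0$ the functional
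\[
J_\varepsilon(\theta)=\frac12\,|\Lambda\theta-\Lambda\bar\theta|^2+\varepsilon\int_{t_0}^{t_\nu}e^{\mu t}\sum_{i=1}^v i\,\theta_i(t)\,\dd t
\]
is weakly continuous, so it has a minimizer $\theta^\varepsilon$ on $\Theta$. Write $\Lambda\theta^\varepsilon-\Lambda\bar\theta=(\beta_k,\xi_k)_{k=1}^\nu$. Differentiating $J_\varepsilon$ along segments in $\Theta$ gives
\[
\int_{t_0}^{t_\nu}\sum_i\bigl(\theta_i(t)-\theta^\varepsilon_i(t)\bigr)H_i(t)\,\dd t\ge0\qquad\text{for all }\theta\in\Theta,
\]
where
\[
H_i(t)=\varepsilon\, i\,e^{\mu t}+\sum_{k:\,t_k>t}\Bigl(\beta_k\ind(u_i)+\xi_k^\top C_ke^{A(t_k-t)}Bu_i\Bigr).
\]
Consequently, for a.e.\ $t$ the vector $\theta^\varepsilon(t)$ is supported on the indices that minimize $H_i(t)$.

For $i\ne j$ the difference $H_i-H_j$ satisfies the hypotheses of Lemma \ref{l:zeros}, with $c=\varepsilon(i-j)$ and $p_k(z)=\pm\chi_k(-z)$. Away from the instants $t_k$ it therefore has at most $Z_*=(h+3)m\nu+5d\lfloor\omega T/\pi\rfloor$ zeros. Delete the instants and the zeros of all these differences. On each remaining interval the minimizing index is unique and constant. Hence $\theta^\varepsilon$ is bang-off-bang with at most
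\[
\binom v2Z_*+\nu-1\le\frac{v^2}{2}Z_*
\]
switchings.

Finally, $|\Lambda\theta^\varepsilon-\Lambda\bar\theta|^2\le2J_\varepsilon(\bar\theta)=O(\varepsilon)$. Along some sequence $\varepsilon\to0$, the succession of values of $\theta^\varepsilon$ is fixed and its switching times converge. The $L_1$ limit $\theta$ is bang-off-bang, obeys \eqref{e:N}, and satisfies $\Lambda\theta=\Lambda\bar\theta$. The cost and the constraints of \eqref{e:OCP} depend only on $\gamma$, so Theorem \ref{t:upper} follows. \qed

\begin{remark}
\label{r:vertex}
If the origin is a vertex of $\U$, as for $\U=[0,1]^r$, the second equality in \eqref{e:represent} becomes the inequality $\le$. The same proof then gives a bang-off-bang control that obeys \eqref{e:N}, has the same outputs $C_kx(t_k)$, and is active for no longer than $u$ on each interval $[t_{k-1},t_k]$.
\end{remark}

\subsection{Exponential sums with many sign changes}
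\label{ss:lists}

In this subsection time runs backwards, so that each constraint adds terms to the switching function. The integer $m$ is fixed.

\begin{definition}[Lists and scans]
A \emph{list with $n$ groups} is a sequence $(c_j,\lambda_j)_{j=1}^{mn}$ of pairs of real numbers, divided into consecutive groups of $m$ terms. The exponents $\lambda_j$ within each group are required to be distinct. The list is \emph{simple} if all its exponents are distinct and all $c_j\ne0$. Its partial sums are
\[
F_k(s)=\sum_{j=1}^{mk}c_je^{\lambda_js},\qquad k=1,\dots,n .
\]
A \emph{scan} consists of points $s_1<\dots<s_a$ and indices $1\le k_1\le\dots\le k_a\le n$ such that all the numbers $F_{k_i}(s_i)$ are nonzero. The list \emph{achieves $N$} if, for some scan, the sequence of these numbers has at least $N$ sign changes.
\end{definition}

A scan involves finitely many strict inequalities. Achieving $N$ is therefore stable under small changes of the coefficients and exponents. We first show that a list can be repeated without new exponents.

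\begin{lemma}[Repetition]
\label{l:repeat}
Suppose that a list $(c_j,\lambda_j)_j$ with $n$ groups achieves $N$, and let $q\ge1$. There is $\tau>0$ such that the following holds for all large $K$. Put
\begin{equation}
\label{e:rho}
\rho_{jl}=(-K)^lc_je^{-\lambda_jl\tau},\qquad l=1,\dots,q .
\end{equation}
Then the concatenation of the lists $(\rho_{jl},\lambda_j)_j$, in the order $l=1,\dots,q$, achieves $qN$.
\end{lemma}

\begin{proof}
Take a scan $(s_i,k_i)_{i=1}^a$ with at least $N$ sign changes, and let $\tau>s_a-s_1$. At the point $s_i+l\tau$, the partial sum of the concatenation with index $(l-1)n+k_i$ equals
\[
(-K)^l\bigl(F_{k_i}(s_i)+O(1/K)\bigr).
\]
For large $K$ these points and indices form a scan with at least $N$ sign changes for each $l$.
\end{proof}

The next lemma tells us how to split a repeated exponent. Its proof is a continuation argument of a kind familiar from interpolation theory; compare \cite{FS69}.

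\begin{lemma}
\label{l:nodes}
Let $\rho_1+\dots+\rho_{q+1}=0$, and suppose that the sums $\sigma_l=\rho_1+\dots+\rho_l$, $l=1,\dots,q$, are nonzero and alternate in sign. Then there are $0=\alpha_1<\dots<\alpha_{q+1}=1$ such that
\begin{equation}
\label{e:moments}
\sum_{l=1}^{q+1}\rho_l\,\alpha_l^{\,k}=0\qquad\text{for }k=0,\dots,q-1 .
\end{equation}
\end{lemma}

\begin{proof}
The equation for $k=0$ holds by hypothesis, so let $q\ge2$. We may assume that $\sigma_1>0$. The vectors $\rho$ satisfying the hypotheses then form a convex set $\mathcal R$. Let $\mathcal S\subset\mathcal R$ consist of those for which the conclusion holds. We show that $\mathcal S$ is nonempty, open and closed in $\mathcal R$.

The vector $\rho_l=(-1)^{l-1}\binom{q}{l-1}$ has $\sigma_l=(-1)^{l-1}\binom{q-1}{l-1}$, and it satisfies \eqref{e:moments} with $\alpha_l=(l-1)/q$. So $\mathcal S$ is nonempty.

The Jacobian of the equations $k=1,\dots,q-1$ with respect to $\alpha_2,\dots,\alpha_q$ is $(k\rho_l\alpha_l^{k-1})$. It is a Vandermonde matrix with rescaled rows and columns, and it is invertible because $\rho_l=\sigma_l-\sigma_{l-1}\ne0$. By the implicit function theorem, $\mathcal S$ is open in $\mathcal R$.

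If $\rho\in\mathcal R$ is a limit of points of $\mathcal S$, then \eqref{e:moments} has a solution with $0=\alpha_1\le\dots\le\alpha_{q+1}=1$. Summation by parts gives, for every polynomial $g$ of degree at most $q-1$,
\[
0=\sum_{l=1}^{q+1}\rho_l\,g(\alpha_l)=-\sum_{l=1}^q\sigma_l\int_{\alpha_l}^{\alpha_{l+1}}g'(s)\,\dd s .
\]
Thus the step function equal to $\sigma_l$ on $(\alpha_l,\alpha_{l+1})$ is orthogonal on $(0,1)$ to all polynomials of degree at most $q-2$. It must have at least $q-1$ sign changes, since otherwise some such polynomial would share its sign a.e. Hence all $q$ intervals are nonempty, and $\rho\in\mathcal S$.
\end{proof}

The main step is the following lemma. It keeps the sign changes of $q$ copies of a list and creates about one more for every term of those copies.

\begin{lemma}[Amplification]
\label{l:amplify}
Suppose that a simple list with $n$ groups achieves $N$, and let $q\ge1$. Then some simple list with $(q+1)n$ groups achieves $qN+qmn-1$.
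\end{lemma}

\begin{proof}
Let $(c_j,\lambda_j)_{j=1}^M$ be the given list, where $M=mn$.

\emph{Step 1: repeat and cancel.} Define $\rho_{jl}$ for $l\le q$ by \eqref{e:rho}. As $K\to\infty$ we have $\rho_{j1}+\dots+\rho_{jl}=\rho_{jl}(1+O(1/K))$. Fix $K$ so large that Lemma \ref{l:repeat} applies and that, for every $j$, these sums are nonzero and alternate in sign with $l$. Fix a scan of the concatenated list with at least $qN$ sign changes. Put
\[
\rho_{j,q+1}=-(\rho_{j1}+\dots+\rho_{jq}).
\]
For each $j$, Lemma \ref{l:nodes} provides distinct numbers $\alpha_{j1},\dots,\alpha_{j,q+1}$. By \eqref{e:moments} and Taylor's formula, for every fixed $s$,
\begin{equation}
\label{e:cancel}
\sum_{l=1}^{q+1}\rho_{jl}\,e^{\delta\alpha_{jl}s}=O(\delta^q)\qquad\text{as }\delta\downarrow0 .
\end{equation}

\emph{Step 2: choose the remainder.} Take points $s'_1<\dots<s'_{qM}$ to the right of all points of the scan. The functions
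\[
G(s)=\sum_{j=1}^MQ_j(s)e^{\lambda_js},\qquad \deg Q_j\le q-1,
\]
form a space of dimension $qM$. By the classical Rolle argument, a nonzero element of this space has at most $qM-1$ real zeros. We can therefore choose the polynomials $Q_j$ so that $G(s'_i)=(-1)^i$ for every $i$.

For each $j$, let $\eta_{j1},\dots,\eta_{j,q+1}$ solve the Vandermonde system
\[
\sum_{l=1}^{q+1}\eta_{jl}\,\alpha_{jl}^{\,k}=\delta^{\,q-k-1/2}\,Q_j^{(k)}(0),\qquad k=0,\dots,q .
\]
The matrix does not depend on $\delta$, and the right side vanishes for $k=q$. Hence $\eta_{jl}=O(\delta^{1/2})$, and Taylor's formula gives
\begin{equation}
\label{e:remainder}
\sum_{l=1}^{q+1}\eta_{jl}\,e^{\delta\alpha_{jl}s}=\delta^{\,q-1/2}Q_j(s)+O(\delta^{q+1}).
\end{equation}

\emph{Step 3: split the exponents.} Concatenate, in the order $l=1,\dots,q+1$, the lists
\[
\bigl(\rho_{jl}+\eta_{jl},\ \lambda_j+\delta\alpha_{jl}\bigr)_{j=1}^M .
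\]
For small $\delta>0$ the result is a simple list with $(q+1)n$ groups. As $\delta\downarrow0$, its first $qn$ groups converge to the concatenated list of Step 1, so the scan fixed there keeps its signs. By \eqref{e:cancel} and \eqref{e:remainder}, the sum of all the terms is
\[
\delta^{\,q-1/2}\bigl(G(s)+O(\delta^{1/2})\bigr).
\]
For small $\delta$ it has the sign $(-1)^i$ at $s_i'$. Appending the points $s'_i$ to the scan, all with the index $(q+1)n$, adds at least $qM-1$ sign changes.
\end{proof}

\begin{proposition}
\label{p:lists}
For all integers $q\ge2$ and $L\ge1$, some simple list with $n=(q+1)^L$ groups achieves
\[
mn\,L\Bigl(1-\frac{L+1}{q+1}\Bigr).
\]
\end{proposition}

\begin{proof}
Start from any simple list with one group, which achieves $0$, and apply Lemma \ref{l:amplify} $L$ times. Since $qM-1\ge(q-1)M$ for $M\ge1$, the $i$th list achieves $z_i\,m(q+1)^i$, where
\[
z_0=0,\qquad z_{i+1}=\frac{q}{q+1}\,z_i+\frac{q-1}{q+1}.
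\]
It follows that
\[
z_L\ge L\Bigl(1-\frac2{q+1}\Bigr)\Bigl(1-\frac1{q+1}\Bigr)^{L-1}\ge L\Bigl(1-\frac{L+1}{q+1}\Bigr).\qedhere
\]
\end{proof}

\begin{remark}[Related ideas]
Copying a configuration and then bifurcating new zeros from a degeneracy is also how Christopher and Lloyd \cite{CL95} gain a logarithmic factor for limit cycles. The halving in Lemma \ref{l:zeros} resembles the divide-and-conquer estimates for envelopes of line segments \cite{SA95}. Envelopes describe exponential sums in which one term dominates at a time, and their complexity exceeds linear growth only by an inverse Ackermann factor. Lemma \ref{l:amplify} relies instead on cancellation between terms.
\end{remark}

\subsection{Proof of the lower bound}
\label{ss:lower}

We first produce a list with $\nu$ groups and at most $d$ distinct exponents that achieves the required number $N$.

For (a), use the same $m$ exponents in every group. The partial sums $F_1,\dots,F_\nu$ can then be chosen independently, and each can take prescribed values at $m$ points. This gives $N=m\nu-1$.

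For (b), let $\kappa$ be large and set
\[
q+1=\lceil\ln\kappa\rceil,\qquad L=\Bigl\lfloor\frac{\ln\kappa}{\ln(q+1)}\Bigr\rfloor-1,\qquad n=(q+1)^L\le\frac{\kappa}{q+1}.
\]
The list of Proposition \ref{p:lists} has $mn\le m\kappa\le d$ exponents. Concatenate $\lfloor\nu/n\rfloor$ copies of it as in Lemma \ref{l:repeat}. The resulting number of groups is at least $\nu-n\ge\nu(1-1/(q+1))$. Bring it up to $\nu$ by appending groups with zero coefficients and with the exponents of the first group. This list achieves
\[
N=m\nu\,L\Bigl(1-\frac{L+2}{q+1}\Bigr).
\]
The integers $q$ and $L$ depend only on $\kappa$. As $\kappa\to\infty$ we have $L\sim\ln\kappa/\ln\ln\kappa$ and $L/q\to0$, so $N$ is as large as (b) requires.

For (c), perturb the exponents so that all $m\nu$ of them become distinct.

It remains to turn such a list into a control problem. Subtracting a constant from all the exponents changes no signs, so we may assume that they are negative. Take the distinct exponents as rates in \eqref{e:ensemble}, and add further distinct negative rates until there are $d$ of them.

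Let $(s_i,k_i)$ be a scan with at least $N$ sign changes. Choose $b_0<\dots<b_\nu$ such that $b_{k_i-1}<s_i<b_{k_i}$ for every $i$. Define
\[
t_k=-b_{\nu-k},\qquad \psi(t)=K\,F_{\nu+1-k}(-t)\quad\text{for }t\in(t_{k-1},t_k),
\]
where $K>0$ is so large that $|\psi(-s_i)|>1$ for every $i$. No exponent is zero, so on each interval $\psi-1$ and $\psi+1$ are nonzero exponential sums. Hence $|\psi(t)|=1$ for only finitely many $t$. The control
\[
u^*(t)=\begin{cases}\operatorname{sgn}\psi(t)&\text{if }|\psi(t)|>1,\\ 0&\text{otherwise}\end{cases}
\]
is therefore bang-off-bang, and it changes sign at least $N$ times.

At the instant $t_k$, constrain the $m$ units whose rates occur in group $\nu+1-k$ to take the values that they have under $u^*$, starting from $x(t_0)=0$. If $(c,\lambda)$ is a term of that group and unit $i$ has the rate $\lambda$, then every control satisfies
\[
\int_{t_0}^{t_k}c\,e^{-\lambda t}u(t)\,\dd t=c\,e^{-\lambda t_k}x_i(t_k).
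\]
The term contributes to $\psi(t)$ exactly when $t<t_k$. Summing over all terms, we find that $\int_{t_0}^{t_\nu}\psi u\,\dd t$ is a fixed linear combination of the constrained values. It is thus the same for all feasible controls. For any feasible $u$ we obtain
\[
\|u\|_{L_0}-\|u^*\|_{L_0}=\int_{t_0}^{t_\nu}\Bigl(\bigl[\ind(u)-\psi u\bigr]-\bigl[\ind(u^*)-\psi u^*\bigr]\Bigr)\dd t .
\]
Whenever $|\psi(t)|\ne1$, the value $u^*(t)$ is the unique minimizer of $z\mapsto\ind(z)-\psi(t)z$ on $[-1,1]$. The integral is therefore nonnegative, and it vanishes only if $u=u^*$ a.e. So $u^*$ is the unique optimal control, which proves Theorem \ref{t:lower}. \qed

\begin{remark}[Other costs and inexact targets]
\label{r:robust}
Suppose that the targets are generated by the control $\operatorname{sgn}\psi$ instead of $u^*$. If a control $u$ meets them within a small tolerance, then $\int(|\psi|-\psi u)\,\dd t$ is small. The integrand is nonnegative, so $u$ has the sign of $\psi$ on a set of positive measure near each point $-s_i$. Thus every sufficiently accurate control changes sign at least $N$ times, whatever the cost.
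\end{remark}

\section{Examples}
\label{s:examples}

\begin{example}[Individual deadlines]
Return to the ensemble \eqref{e:ensemble} with one deadline and one target for each unit, the deadlines being distinct. Here $m=1$, $\nu=d$ and $v=3$. Let $N_d$ be the least number such that every feasible problem of this kind has a sparsest control with at most $N_d$ switchings. Sparsest controls exist, because Theorem \ref{t:upper} reduces the problem to a compact set of step functions. The two theorems give
\[
(1-o(1))\,\frac{d\ln d}{\ln\ln d}\ \le\ N_d\ \le\ \frac92\,d\,\bigl(\lceil\log_2d\rceil+3\bigr).
\]
With a common deadline, $2d$ switchings suffice by \cite{NQN16}. The instances behind the lower bound are very large and have tightly clustered rates. They rule out a linear theorem, but we do not claim that they are typical.
\end{example}

\begin{example}[Harmonic oscillators]
Consider $n$ uncoupled harmonic oscillators with frequencies at most $\omega$, driven by a common input $u\in[-1,1]$. Each must pass through a prescribed state at its own instant within a horizon $T$, the instants being distinct. Then $d=2n$, $m=2$ and $\nu=n$. Theorem \ref{t:upper} gives $O(n\log n+n\omega T)$ switchings. Applying the two-point estimate on each interval gives $O(n^2+n\omega T)$.
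\end{example}

\begin{example}[Opinion dynamics]
Let $-A$ be the Laplacian of an undirected graph on $d$ agents, and let $\U=[-1,1]^2$, as in the opinion model of \cite{KSCN20}. Suppose that each connected component has at most $m$ agents, and that each of $\nu$ polls constrains the agents of one component. The channels may reach all the components. The spectrum is real and $v=5$, so $\frac{25}{2}(h+3)m\nu$ switchings suffice for every horizon. This remains true with free polling dates and with upper and lower bounds on the campaign time spent before each poll. On a connected graph, by contrast, a poll of a single agent can have order $d$, and then Theorem \ref{t:upper} gives only the classical order $d\nu$.
\end{example}

\begin{example}[First order systems with dead times]
The impulse response of $n$ parallel first order systems with dead times $a_1<\dots<a_n$ has the form
\[
F(s)=\sum_{j:\,a_j<s}c_je^{\lambda_js}
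\]
with real $c_j$ and $\lambda_j$. Without dead times it changes sign at most $n-1$ times. With dead times, the largest possible number $S_n$ of sign changes satisfies
\[
(1-o(1))\,\frac{n\ln n}{\ln\ln n}\ \le\ S_n\ \le\ n\bigl(\lceil\log_2n\rceil+4\bigr).
\]
The lower bound is given by the list of \S\ref{ss:lower} with $m=1$ and $\nu=d=n$. For the upper bound, fix finitely many points, distinct from the $a_j$, at which $F$ alternates in sign. Reverse time and add a term $ce^{\mu t}$ too small to affect these signs. Lemma \ref{l:zeros} bounds the zeros of the resulting function by $n(\lceil\log_2n\rceil+3)$, and there are at most $n$ jumps.
\end{example}

\end{document}
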